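# The All-One Matrix Asymptotically Minimizes the Bethe and Double-Cover Gaps among Matrices with at Most n/polylog(n) Distinct Rows

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the all-one matrix of size $n\times n$, the permanent exceeds the Bethe permanent by a factor of about $\sqrt{2\pi n/\mathrm e}$ and the degree-2 Bethe permanent by a factor of about $\sqrt[4]{\pi n/\mathrm e}$. Wu and Vontobel observed the same values for block-structured matrices. They derived the second one, up to a spectral correction, for a fixed number of positive blocks of linear size. We prove that, up to a factor $1-O(1/\log n)$, both values are lower bounds for every non-negative matrix with at most $n/(\log n)^{34}$ distinct rows. No positivity, spectral gap, or column structure is assumed. Both constants are optimal, and both bounds can fail when the number of distinct rows is linear in $n$. The proof counts cycles at all length scales in the union of two random perfect matchings.

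## I. Introduction

For a matrix $\mathbf A=(a_{i,j})\in\mathbb R_{\ge0}^{n\times n}$, the permanent and the Bethe permanent [2] are
$$
\operatorname{perm}(\mathbf A)=\sum_{\sigma\in\mathcal S_n}\prod_{i}a_{i,\sigma(i)},\qquad
\operatorname{perm}_{\rm B}(\mathbf A)=\max_{\boldsymbol\gamma}\mathrm e^{F(\mathbf A,\boldsymbol\gamma)},
$$
where $\boldsymbol\gamma$ ranges over the doubly stochastic matrices and
$$
F(\mathbf A,\boldsymbol\gamma)\triangleq\sum_{i,j}\Big(\gamma_{i,j}\log\frac{a_{i,j}}{\gamma_{i,j}}+(1-\gamma_{i,j})\log(1-\gamma_{i,j})\Big).
$$
The degree-2 Bethe permanent $\operatorname{perm}_{\rm B,2}(\mathbf A)$ is the square root of the average permanent of the double covers of $\mathbf A$ [2], [3].

Matrices with repeated rows or columns arise in pattern maximum likelihood (PML) estimation, where the Bethe permanent replaces the permanent as the objective [4]. It is therefore useful to know which values the ratio of the two can take on such matrices.

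For arbitrary non-negative matrices, $\operatorname{perm}/\operatorname{perm}_{\rm B}$ lies between $1$ [5], [6] and $2^{n/2}$ [7], and both ends are attained. The upper bound improves for matrices of small non-negative rank [4], large girth [8], or small scaled entries [9]. For the all-one matrix [2], [3],
$$
\frac{\operatorname{perm}}{\operatorname{perm}_{\rm B}}\sim\sqrt{\frac{2\pi n}{\mathrm e}},\qquad
\frac{\operatorname{perm}}{\operatorname{perm}_{\rm B,2}}\sim\sqrt[4]{\frac{\pi n}{\mathrm e}}. \tag{1}
$$

The closest earlier work is by Wu and Vontobel [1]. They expand a fixed positive $m\times m$ matrix into constant blocks whose sides are proportional to $n$, and obtain
$$
\frac{\operatorname{perm}(\mathbf A)}{\operatorname{perm}_{\rm B,2}(\mathbf A)}\sim\sqrt[4]{\frac{\pi n}{\mathrm e}}\cdot\prod_{i=2}^m\sqrt[4]{\frac{\mathrm e^{-\rho_i}}{1-\rho_i}} \tag{2}
$$
for certain eigenvalue ratios $\rho_i\in[0,1)$. They also announce asymptotics for $\operatorname{perm}_{\rm B}$ in that setting. Ottolini and Starr [10] give the asymptotics of the permanent for a fixed number of equal-sized positive blocks.

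Every correction factor in (2) is at least $1$. Can one obtain a smaller ratio by letting $m$ grow, allowing zeros, or letting the entries depend on $n$? The saddle-point analysis behind (2) does not cover these cases. Van der Waerden's bound does not settle them either. It gives a factor $\sqrt{2\pi n}$ over the scaled Sinkhorn permanent, but the Bethe permanent can be larger than that quantity by $\mathrm e^{\Theta(m)}$.

Our main result is that, if $\mathbf A$ has at most $n/(\log n)^{34}$ distinct rows and $\operatorname{perm}(\mathbf A)>0$, then, uniformly in $\mathbf A$,
$$
\frac{\operatorname{perm}(\mathbf A)}{\operatorname{perm}_{\rm B}(\mathbf A)}\ge(1-o(1))\sqrt{\frac{2\pi n}{\mathrm e}},\qquad
\frac{\operatorname{perm}(\mathbf A)}{\operatorname{perm}_{\rm B,2}(\mathbf A)}\ge(1-o(1))\sqrt[4]{\frac{\pi n}{\mathrm e}}. \tag{3}
$$
The constants are optimal by (1). The permitted number of distinct rows is optimal up to the logarithmic factor, whose exponent we have not tried to minimize.

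The paper is organized as follows.

- Section II describes the cycle model and lists the results that we quote.
- Section III states the central cycle estimate and derives (3).
- Section IV gives examples showing tightness.
- Section V concludes, and the appendices contain the longer proofs.

**Notation.** Logarithms are natural, implied constants are absolute, and $n$ is sufficiently large. We put
$$
\Lambda\triangleq\lceil\log n\rceil,\qquad \varepsilon\triangleq\Lambda^{-2},\qquad L\triangleq2\Lambda^4,\qquad k\triangleq\Lambda^{20}.
$$

## II. Background: Double Covers and Cycles

### A. The cycle formula

Let $\mathbf K$ range over the $n\times n$ non-negative integer matrices with all row and column sums equal to $2$. Viewed as a bipartite multigraph, $\mathbf K$ is a disjoint union of cycles. A cycle is *proper* if it is not a doubled edge. Let $c(\mathbf K)$ be the number of proper cycles and $d(\mathbf K)$ the number of doubled edges, and put $\mathbf A^{\mathbf K}\triangleq\prod a_{i,j}^{K_{i,j}}$.

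Exactly $2^{c(\mathbf K)}$ ordered pairs of permutation matrices sum to $\mathbf K$. Hence [3, Proposition 2] can be written as
$$
\operatorname{perm}(\mathbf A)^2=\sum_{\mathbf K}2^{c(\mathbf K)}\mathbf A^{\mathbf K},\qquad
\operatorname{perm}_{\rm B,2}(\mathbf A)^2=\sum_{\mathbf K}\mathbf A^{\mathbf K}. \tag{4}
$$

### B. Two probability measures

Let $\mathbf A$ be positive. Give each column $j$ two *sockets*, $(j,+)$ and $(j,-)$. A *configuration* sends every socket to a row so that each row receives two sockets. It determines a matrix $\mathbf K$, and its weight is $\mathbf A^{\mathbf K}$. We use two probability measures, both proportional to the weight.

- $\Pr_1$ allows all configurations. It gives $\mathbf K$ a probability proportional to $2^{-d(\mathbf K)}\mathbf A^{\mathbf K}$.
- $\Pr_2$ allows those in which every row receives one socket of each sign. It describes two independent permutations, each chosen in proportion to its term in the permanent.

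For a set $W$ of rows, a *$W$-segment* is the part of a cycle between two consecutive visits to $W$. There are $|W|$ such segments, and each has a socket at either end.

### C. Quoted results

**(F1)** A positive matrix can be made doubly stochastic by scaling its rows and columns [11]. A doubly stochastic matrix has permanent at least $n!/n^n\ge\mathrm e^{-n}$ (Egorychev and Falikman; see [12]).

**(F2)** $F(\mathbf A,\cdot)$ is concave on the doubly stochastic matrices [2].

**(F3)** In a loopless multigraph with even degrees $d_v$, a uniformly random orientation is Eulerian with probability at least $\prod_v2^{-d_v}\binom{d_v}{d_v/2}\ge\prod_v(d_v+1)^{-1}$ [13].

**(F4)** A polynomial is *stable* if it is nonzero whenever all variables lie in the open upper half-plane. Products of nonzero linear forms with non-negative coefficients are stable. Differentiating, or setting a variable to zero, gives a stable polynomial or zero [14]. Let $P(x_0,\mathbf x)$ be stable and homogeneous, with non-negative coefficients and $P(1,\mathbf 0)>0$. Then, for $\mathbf x\ge\mathbf 0$,
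$$
P(1,t\mathbf x)=P(1,\mathbf 0)\prod_\nu\big(1+t\tau_\nu(\mathbf x)\big),\qquad \tau_1\ge\tau_2\ge\dots\ge0,
$$
and every $\tau_\nu$ is non-decreasing in each coordinate of $\mathbf x$ [15].

## III. Matrices with Repeated Rows

A *type* is a maximal set of equal rows. We write $m$ for the number of types and $n_\alpha$ for the size of type $\alpha$.

**Assumption 1.** The $n\times n$ matrix $\mathbf A$ is positive, and $m\le n/\Lambda^{33}$.

Let $V_1,\dots,V_q$ be disjoint sets, each consisting of equal rows. The *coarse configuration* records, for each socket, the set $V_t$ to which it is sent, or its row if that row lies in none of these sets.

**Lemma 2.** Given the coarse configuration, the assignments of sockets inside the sets $V_t$ are independent and uniform. They induce a uniform pairing of the sockets at $V_t$ under $\Pr_1$, and a uniform pairing of its $+$ sockets with its $-$ sockets under $\Pr_2$.

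If $V$ consists of $k$ rows of type $\alpha$, then, under either measure, the expected number of columns with both sockets in $V$ is at most $2k^2/n_\alpha$.

*Proof.* Reassigning sockets among equal rows preserves the weight, which gives the first claim. For the second, condition on the type to which each socket is sent. Given also that $(j,+)$ is sent to $V$, the socket $(j,-)$ is sent to $V$ with probability at most $k/n_\alpha$. Sum over $j$, using that $V$ receives $2k$ sockets. ∎

Both lower bounds rest on the following estimate.

**Proposition 3.** Let $\mathbf A$ satisfy Assumption 1, let $\theta\in\{1,2\}$, and let $S$ be any set of $r$ rows with $k\le r\le n-n/\Lambda$. There is a set $V$ of $k$ equal rows, disjoint from $S$, with the following property. Each $i\in V$ lies, with $\Pr_\theta$-probability at least
$$
\big(1-O(\varepsilon)\big)\,\frac\theta2\Big(\frac1r-\frac1n\Big), \tag{5}
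$$
on a proper cycle that avoids $S$ and contains at most $L$ rows of $V$.

*Proof.* See Appendix A. ∎

The next two lemmas follow by enlarging $S$ step by step and summing (5). The term $1/r$ produces the power of $n$, and the term $-1/n$ produces the constant $\mathrm e$.

**Lemma 4.** Under Assumption 1, $\mathbb E_1[2^{c}]\ge(1-O(1/\Lambda))\sqrt{\pi n/\mathrm e}$.

*Proof.* See Appendix B. ∎

**Lemma 5.** Let $\boldsymbol\gamma$ be positive and doubly stochastic, with at most $n/(\log n)^{34}$ distinct rows. Every positive matrix $\mathbf A$ satisfies
$$
\log\operatorname{perm}(\mathbf A)\ge F(\mathbf A,\boldsymbol\gamma)+\tfrac12\log(2\pi n/\mathrm e)-O(1/\Lambda).
$$

*Proof.* See Appendix C. ∎

**Theorem 6.** There are absolute constants $C$ and $n_0$ such that the following holds. If $n\ge n_0$ and $\mathbf A\in\mathbb R_{\ge0}^{n\times n}$ has at most $n/(\log n)^{34}$ distinct rows, then
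$$
\operatorname{perm}(\mathbf A)\ge\Big(1-\frac C{\log n}\Big)\sqrt{\frac{2\pi n}{\mathrm e}}\;\operatorname{perm}_{\rm B}(\mathbf A), \tag{6}
$$
$$
\operatorname{perm}(\mathbf A)\ge\Big(1-\frac C{\log n}\Big)\sqrt[4]{\frac{\pi n}{\mathrm e}}\;\operatorname{perm}_{\rm B,2}(\mathbf A). \tag{7}
$$

*Proof.* Adding $t>0$ to all entries preserves the types and does not decrease either Bethe quantity. Letting $t\to0$, we may assume that $\mathbf A$ is positive.

By (F2), averaging over permutations of equal rows gives a maximizer of $F(\mathbf A,\cdot)$ with at most $m$ distinct rows. Mix it with a vanishing proportion of the uniform doubly stochastic matrix and apply Lemma 5. This proves (6).

For (7), choose $\mathbf K$ with probability proportional to $\mathbf A^{\mathbf K}$. By (4), the squared ratio equals $\mathbb E[2^{c(\mathbf K)}]$.

We first bound the number of doubled edges. Suppose that row $i$, of type $\alpha$, has a doubled edge to column $j$. Take another row $i'$ of that type, with neighbors $j'\le j''$. Replace the neighbors of $i$ by $j,j'$ and those of $i'$ by $j,j''$. This preserves the weight and removes the doubled edge at $i$. For fixed $i$, each resulting matrix arises from at most two pairs $(\mathbf K,i')$, because the choice of $j$ determines $i'$. The probability $p$ of a doubled edge at $i$ therefore satisfies $(n_\alpha-1)p\le2(1-p)$. Hence $\mathbb E[d(\mathbf K)]\le2m$.

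Now mark each doubled edge independently with probability $1/2$. The pair formed by $\mathbf K$ and its marks has probability proportional to $2^{-d(\mathbf K)}\mathbf A^{\mathbf K}$. Given the marks, the rest of $\mathbf K$ thus has law $\Pr_1$ for the submatrix obtained by deleting the marked rows and columns. Its number of proper cycles is still $c(\mathbf K)$.

By Markov's inequality, with probability $1-O(1/\Lambda)$ this submatrix has size at least $n-n/\Lambda$, and it then satisfies Assumption 1 for its own size. Lemma 4 gives $\mathbb E[2^{c(\mathbf K)}]\ge(1-O(1/\Lambda))\sqrt{\pi n/\mathrm e}$. Taking the square root proves (7). ∎

**Corollary 7.** If $\mathbf A$ in Theorem 6 is doubly stochastic, then
$$
\operatorname{perm}(\mathbf A)\ge(1-o(1))\sqrt{\frac{2\pi n}{\mathrm e}}\prod_{i,j}(1-a_{i,j})^{1-a_{i,j}}
\ge(1-o(1))\frac{n!}{n^n}\exp\Big(\frac{\|\mathbf A\|_{\rm F}^2-1}2\Big).
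$$

*Proof.* Take $\boldsymbol\gamma=\mathbf A$ in the definition of $\operatorname{perm}_{\rm B}$ and apply (6). Then use $(1-a)\log(1-a)\ge-a+a^2/2$ and Stirling's formula. ∎

## IV. Tightness and Examples

**The constants and the number of types.** Let $\mathbf A$ be the direct sum of the all-one matrix of size $n-m+1$ and the identity matrix of size $m-1$. It has $m$ row types and $m$ column types. Its ratios equal those of the all-one block. By (1), as $n-m\to\infty$, they are asymptotic to
$$
\sqrt{2\pi(n-m)/\mathrm e}\qquad\text{and}\qquad\sqrt[4]{\pi(n-m)/\mathrm e}.
$$
Thus (6) and (7) are asymptotically attained for every $m$ covered by Theorem 6. Both fail for $m\sim\beta n$, for any fixed $\beta\in(0,1)$.

**No matching upper bound.** The direct sum of two all-one matrices of size $n/2$ has only two types, but its ratios are of order $n$ and $\sqrt n$.

**PML matrices.** Let $a_{i,j}=q_i^{\mu_j}$, where the non-negative integers $\mu_j$ sum to the sample size $N$. There are at most $\sqrt{2N}+1$ distinct columns. All three permanents are invariant under transposition. If $\sqrt{2N}+1\le n/(\log n)^{34}$, then (6) and (7) hold for every probability vector $(q_i)$, even one whose entries are all different.

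## V. Conclusion and Outlook

Among non-negative matrices with positive permanent and at most $n/(\log n)^{34}$ distinct rows, the all-one matrix asymptotically minimizes both approximation ratios. The values observed in [1] are therefore the best possible throughout this class.

The result is asymptotic and gives no useful bound for small $n$. We have not determined whether the hypothesis can be weakened to $m=o(n)$, which would be best possible by Section IV.

## Appendix A: Proof of Proposition 3

### A. Proof strategy

In both cases below, we compare the expected number of rows on cycles with a sum of traces of matrix powers. The top eigenvalue supplies the main term. We show that the other eigenvalues cannot cancel it, so no spectral gap is needed.

When $r$ is large, cycles with at most $L$ rows suffice, and their edges are nearly independent. When $r$ is small, the relevant cycles are long. We then contract long paths into single edges and count short cycles in the resulting graph.

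Call a row outside $S$ *heavy* if its type has at least $\Lambda^{27}$ rows outside $S$. At most $m\Lambda^{27}\le n/\Lambda^6$ rows outside $S$ are not heavy.

### B. The case $r\ge n/(2\Lambda^3)$

Put $\delta\triangleq r/n$. Scaling rows and columns does not change $\Pr_\theta$, and the scaling in (F1) keeps equal rows equal. We may therefore assume that $\mathbf A$ is doubly stochastic, retaining the original types. For $i$ of type $\alpha$, put $\pi_j(\alpha)\triangleq n_\alpha a_{i,j}$. Write $\pi_z=\pi_j$ for either socket $z$ of column $j$, and let $Y_z$ be the type to which $z$ is sent.

**Step 1: near independence.** We use a relative-entropy argument in the style of [16] to prove the following claim.

*There is a set $\mathcal B$ of pairs $(\alpha,j)$ with $\sum_{\mathcal B}\pi_j(\alpha)=O(n/\Lambda^5)$ such that*
$$
\Pr\nolimits_\theta(Y_z=\alpha_z\text{ for all }z\in\mathcal Z)\ge(1-O(\varepsilon))\prod_{z\in\mathcal Z}\pi_z(\alpha_z) \tag{8}
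$$
*whenever $\mathcal Z$ has at most $2L$ sockets and none of the prescribed type–column pairs is in $\mathcal B$.*

The law of $Y$ is the product measure $\pi=\bigotimes_z\pi_z$ conditioned on an event $\mathcal E$. This event requires each type $\alpha$ to receive $2n_\alpha$ sockets if $\theta=1$, and $n_\alpha$ sockets of each sign if $\theta=2$. In both cases, (F1) and $u!\le\mathrm e\sqrt u\,(u/\mathrm e)^u$ give
$$
\pi(\mathcal E)\ge\Big(\operatorname{perm}(\mathbf A)\prod_\alpha\frac{n_\alpha^{n_\alpha}}{n_\alpha!}\Big)^2\ge(\mathrm e^2n)^{-m}.
$$

Color the sockets independently and uniformly with $\Lambda^{10}$ colors. Let $\mathcal G$ record the coloring and the number of sockets of each color, sign, and type. Given $\mathcal G$, the law of $Y$ is $\pi$ conditioned on these counts, so different color classes are independent.

The expected relative entropy of this conditional law with respect to $\pi$ equals $-\log\pi(\mathcal E)$ plus the entropy of the counts given the coloring. It is therefore at most
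$$
m\log(\mathrm e^2n)+2\Lambda^{10}m\log(n+1)=O(n/\Lambda^{22}).
$$
Let $\omega_z$ be the law of $Y_z$ given $\mathcal G$, and put
$$
\beta(z,\alpha)\triangleq\mathbb E\big[(1-\omega_z(\alpha)/\pi_z(\alpha))_+\big].
$$
Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. Pinsker's inequality and Cauchy–Schwarz now give
$$
\sum_{z,\alpha}\pi_z(\alpha)\beta(z,\alpha)=\sum_z\mathbb E\|\omega_z-\pi_z\|_{\rm TV}=O(n/\Lambda^{11}).
$$
Let $\mathcal B$ contain $(\alpha,j)$ if $\beta(z,\alpha)>\Lambda^{-6}$ for a socket $z$ of column $j$. Its mass is $O(n/\Lambda^5)$.

When the sockets in $\mathcal Z$ have distinct colors, the conditional probability of the event in (8) is $\prod\omega_z(\alpha_z)$. Since $\prod x_z\ge1-\sum(1-x_z)_+$ for $x_z\ge0$, the left-hand side of (8) is at least
$$
\big(1-(2L)^2\Lambda^{-10}-2L\Lambda^{-6}\big)\prod\pi_z(\alpha_z).
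$$
This proves the claim.

**Step 2: pruning.** Form $\mathbf N$ from $\mathbf A$ by setting to zero the entries corresponding to $\mathcal B$ and all rows other than the heavy ones. We also remove a few columns. Order the squared column norms as $s_1\ge s_2\ge\cdots$, and put $b\triangleq\lceil n/\Lambda^6\rceil$.

- If $s_{t+b+1}\ge s_{t+1}/2$ for some $t\in\{0,b,\dots,(2\Lambda-1)b\}$, set the first $t$ columns to zero. The remaining columns satisfy $\sum s_j^2\le(2/b)(\sum s_j)^2$.
- Otherwise, set the first $2\Lambda b$ columns to zero. The remaining columns satisfy $s_j\le2^{-2\Lambda}\le1/n$, so $\sum s_j^2\le1/n$.

Put $\mathbf R\triangleq\mathbf N\mathbf N^{\mathsf T}$, so that $\mathbf 0\preceq\mathbf R\preceq\mathbf I$. The matrix $\mathbf N$ has at most $n-r$ nonzero rows, and its entries sum to at least $n-r-O(n/\Lambda^5)$. The top eigenvalue of $\mathbf R$ is thus at least
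$$
\frac{(\sum N_{i,j})^2}{n(n-r)}\ge1-\delta-O(\Lambda^{-5}).
$$
Since $1/(2\Lambda^3)\le\delta\le1-1/\Lambda$, summing a geometric series yields
$$
\sum_{\ell=2}^L\operatorname{tr}\mathbf R^\ell\ge(1-O(\varepsilon))\frac{(1-\delta)^2}\delta. \tag{9}
$$

We also have
$$
\sum_iR_{i,i}^2+\sum_j\big((\mathbf N^{\mathsf T}\mathbf N)_{j,j}\big)^2=O(\Lambda^{-27})\operatorname{tr}\mathbf R^2. \tag{10}
$$
For the first sum, each nonzero row of $\mathbf N$ is repeated at least $\Lambda^{27}$ times. For the second sum, in the first case above, $\operatorname{rank}\mathbf N\le m$ gives $(\sum s_j)^2\le m\operatorname{tr}\mathbf R^2$. In the other case, use $\operatorname{tr}\mathbf R^2=\Omega(\Lambda^{-2})$.

**Step 3: counting cycles.** The trace $\operatorname{tr}\mathbf R^\ell$ is the total $\mathbf N$-weight of the closed walks $(i_1,j_1,\dots,i_\ell,j_\ell)$. Those with the same row at two specified positions have weight
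$$
\sum_i(\mathbf R^u)_{i,i}(\mathbf R^{\ell-u})_{i,i}\le\sum_iR_{i,i}^2,
$$
where $1\le u<\ell$. The same holds for columns. By (10), discarding all walks with a repeated row or column costs $O(L^3\Lambda^{-27})\operatorname{tr}\mathbf R^2$. The remaining walks therefore still satisfy the lower bound (9).

Fix a cycle with $\ell$ rows in the support of $\mathbf N$, where $2\le\ell\le L$. Its edges can be assigned to sockets in $2^\ell$ ways under $\Pr_1$ and in two ways under $\Pr_2$. Condition on a compatible $Y$ and reveal the rows of the cycle one by one. A row of type $\alpha$ receives its two prescribed sockets with probability at least $1/(2n_\alpha^2)$ under $\Pr_1$, and at least $1/n_\alpha^2$ under $\Pr_2$. By (8), the cycle is present with probability at least $(1-O(\varepsilon))\theta$ times its weight.

Each such cycle corresponds to $2\ell$ walks. The expected number of heavy rows on these cycles is therefore at least $(1-O(\varepsilon))(\theta/2)(1-\delta)^2/\delta$. Dividing by $n-r$ shows that some heavy row lies on such a cycle with probability at least (5). By symmetry, any $k$ rows of its type outside $S$ can serve as $V$.

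### C. The case $r<n/(2\Lambda^3)$

**Step 1: contraction.** Choose $q\triangleq\lceil r\Lambda^3/k\rceil$ disjoint sets $V_1,\dots,V_q$, each consisting of $k$ equal heavy rows. This is possible because $qk\le n/2+k$, whereas such sets can cover $n-o(n)$ rows. Let $W$ be their union, and now put $\delta\triangleq r/|W|=\Theta(\Lambda^{-3})$.

Define a multigraph $H$ on $\{1,\dots,q\}$ whose edges are the $W$-segments, each joining the sets that contain its ends. Omit the segments that meet $S$, and the loops that consist of a single column. The graph $H$ is determined by the coarse configuration, and its degrees are at most $2k$.

At most $r$ segments meet $S$. By Lemma 2, the expected number of single-column loops is at most $2|W|\Lambda^{-7}$. With probability $1-O(\varepsilon)$, therefore,
$$
|E(H)|\ge(1-\delta-\Lambda^{-5})\,qk. \tag{11}
$$

Under $\Pr_2$, the end sockets of a segment have opposite signs, and we orient it from $-$ to $+$. Under $\Pr_1$, orient the edges by independent fair coins. Let $kT_{v,w}$ be the number of arcs from $v$ to $w$, and put $\mathbf Q\triangleq(\mathbf T+\mathbf T^{\mathsf T})/2$.

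**Step 2: the orientation is nearly symmetric.** We claim that, with probability $1-O(1/n)$, the operator norm satisfies
$$
\eta\triangleq\|\mathbf T-\mathbf Q\|=O(\Lambda^{-17/2}). \tag{12}
$$
As in [17], we first test on indicator vectors. For nonempty vertex sets with $|U|\le|U'|=u$, put
$$
D\triangleq k\,\mathbf 1_U^{\mathsf T}(\mathbf T-\mathbf T^{\mathsf T})\mathbf 1_{U'}.
$$
This is a sum of at most $2k|U|$ terms $\pm1$. Each comes from a non-loop edge inside $U\cup U'$ and changes sign when that edge is reversed. For independent orientations, Hoeffding's inequality gives
$$
\Pr\big(D^2>32k\Lambda|U||U'|\big)\le2n^{-8u}. \tag{13}
$$

For $\Pr_2$, use the coarse configuration relative to only the sets $V_t$ with $t\in U\cup U'$, and let $W'$ be their union. Every admissible coarse configuration has the same number of refinements. A $W'$-segment is reversed by exchanging the two sockets in each of its columns. This preserves the weight and the sign condition at rows outside $W'$.

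Consequently, given the unoriented $W'$-segments, the non-loop ones carry a uniform Eulerian orientation of a multigraph on $U\cup U'$. The edges contributing to $D$ form a fixed subset of these segments. By (F3), the bound (13) holds under $\Pr_2$ after multiplication by $(2k+1)^{2u}\le n^{2u}$.

There are at most $n^{2u}$ pairs $(U,U')$ for each $u$. With probability $1-O(1/n)$, all pairs therefore satisfy $D^2\le32k\Lambda|U||U'|$.

Every real unit vector is a combination of vectors $\mathbf 1_U/\sqrt{|U|}$ whose coefficients have absolute sum $O(\sqrt\Lambda)$. To see this, split its positive and negative parts into level sets. For $x_1\ge\dots\ge x_q\ge x_{q+1}=0$, the coefficients sum to
$$
\sum_t(x_t-x_{t+1})\sqrt t\le\sum_tx_t/\sqrt t\le\|\mathbf x\|_2\sqrt{1+\log q}.
$$
It follows that $\eta=O(\Lambda\sqrt{\Lambda/k})$, which is (12).

**Step 3: traces.** Suppose that (11) and (12) hold. The eigenvalues of $\mathbf Q$ lie in $[-1,1]$, and the largest satisfies $\lambda_1\ge1-\delta-\Lambda^{-5}$.

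For $2\Lambda\le\ell\le L$, the Schatten norms satisfy $\|\mathbf T-\mathbf Q\|_\ell\le q^{1/\ell}\eta\le2\eta$ and $\|\mathbf Q\|_\ell\ge1/2$. Expanding the power and applying Hölder's inequality gives
$$
|\operatorname{tr}\mathbf T^\ell-\operatorname{tr}\mathbf Q^\ell|\le\big((1+4\eta)^\ell-1\big)\|\mathbf Q\|_\ell^\ell=O(L\eta)\operatorname{tr}\mathbf Q^{2\Lambda}.
$$
Since $L^2\eta=o(1)$, these errors sum to at most $\frac12\operatorname{tr}\mathbf Q^{2\Lambda}$.

Both $2\Lambda$ and $L$ are even, so every $\lambda\in[-1,1]$ satisfies $\sum_{\ell=2\Lambda}^L\lambda^\ell\ge\lambda^{2\Lambda}/2$. Each eigenvalue thus covers its own share of the error, and we may keep only $\lambda_1$. As $\mathbf T$ is entrywise non-negative, we obtain
$$
\sum_{\ell=1}^L\operatorname{tr}\mathbf T^\ell\ge\sum_{\ell=2\Lambda}^L\lambda_1^\ell-\frac12\ge\frac{1-O(\varepsilon)}\delta. \tag{14}
$$

The left-hand side counts rooted closed directed walks, with weight $k^{-\ell}$ for length $\ell$. All entries of $\mathbf T^u$ with $0\le u\le L$ are at most $(1+\eta)^L\le2$. The walks using the same arc at two specified positions, $u$ steps apart, have total weight
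$$
\sum_{\text{arcs }v\to w}k^{-2}(\mathbf T^{u-1})_{w,v}(\mathbf T^{\ell-u-1})_{w,v}\le\frac2k\operatorname{tr}\mathbf T^{\ell-u}.
$$
Walks with a repeated arc therefore make up an $O(L^2/k)$ fraction of the sum in (14). The same lower bound holds for closed *trails*, that is, closed walks without repeated arcs.

**Step 4: from trails to cycles.** Condition on the coarse configuration. A closed trail with $\ell$ edges becomes a cycle if the pairings at the sets $V_t$ join its consecutive ends. This cycle is proper, avoids $S$, and has exactly $\ell$ rows in $W$, one for each choice of root. Distinct unrooted trails give distinct cycles.

Under $\Pr_2$, a directed trail becomes a cycle with probability at least $k^{-\ell}$, by Lemma 2. Under $\Pr_1$, an undirected trail does so with probability at least $(2k)^{-\ell}$, whereas the coins orient it consistently with probability $2^{1-\ell}$.

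In both cases, the expected number of rows of $W$ on such cycles is at least $\theta/2$ times the expected total weight of the rooted directed trails. By (14), it is at least $(1-O(\varepsilon))(\theta/2)|W|/r$. Averaging over the sets $V_t$, and using symmetry within each, gives a set $V$ satisfying (5). ∎

## Appendix B: Proof of Lemma 4

We work under $\Pr_1$ and put $h\triangleq\Lambda^2$. Let $V_0$ consist of $k$ rows of a largest type. Given $V_0,\dots,V_{t-1}$, let $S_t$ be their union and put $r_t\triangleq|S_t|$. As long as $r_t\le n-n/\Lambda$, apply Proposition 3 to $S_t$, and let $V_t$ consist of $h$ rows of the resulting set $V$.

If the cycle through $i\in V_t$ has at most $L$ rows in $V$, then, by symmetry, it contains another row of $V_t$ with probability at most $Lh/k=O(\varepsilon)$. The expected number of proper cycles that avoid $S_t$ and contain exactly one row of $V_t$ is therefore at least
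$$
(1-O(\varepsilon))\frac h2\Big(\frac1{r_t}-\frac1n\Big). \tag{15}
$$

### A. Separating the contributions

Let $c_t$ count the proper cycles that meet $V_t$ and avoid $V_0,\dots,V_{t-1}$. Then $c\ge\sum_tc_t$. Let $\mathcal H_t$ record which sockets are sent to each of $V_0,\dots,V_t$, and which pairs of them are the ends of a $(V_0\cup\dots\cup V_t)$-segment. By Lemma 2, given $\mathcal H_t$, the pairings at these sets are independent and uniform.

For $t\ge1$, the pairing at $V_t$ determines both $c_t$ and $\mathcal H_{t-1}$, and these two are conditionally independent given $\mathcal H_t$. Indeed, consider permutations of those sockets at $V_t$ whose segments lead to other sets. They preserve $c_t$ and the law of the pairing, and they act transitively on the possible values of $\mathcal H_{t-1}$.

Hence $M_t\triangleq\mathbb E[2^{c_0+\dots+c_t}\mid\mathcal H_t]$ satisfies
$$
M_t=\mathbb E[2^{c_t}\mid\mathcal H_t]\cdot\mathbb E[M_{t-1}\mid\mathcal H_t].
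$$
Repeated use of Jensen's inequality gives
$$
\log\mathbb E[2^c]\ge\sum_{t\ge0}\mathbb E\log\mathbb E[2^{c_t}\mid\mathcal H_t]. \tag{16}
$$

### B. Evaluating the terms

For $t\ge1$, let $\xi$ count the segments in $\mathcal H_t$ that have both ends in $V_t$ and more than one column. Any $u$ specified segments of this kind all close up individually with probability at least $(2h-1)^{-u}$, with equality for $u=1$. Summing over subsets gives
$$
\mathbb E[2^{c_t}\mid\mathcal H_t]\ge\Big(1+\frac1{2h-1}\Big)^\xi\ge\mathrm e^{\xi/(2h)}.
$$
The expectation bounded in (15) is exactly $\mathbb E[\xi]/(2h-1)$. Since $1/h=\varepsilon$, the terms with $t\ge1$ in (16) sum to at least
$$
\frac{1-O(\varepsilon)}2\int_k^{n-n/\Lambda}\Big(\frac1r-\frac1n\Big)\mathrm dr\ge\frac12\log\frac n{\mathrm ek}-O(1/\Lambda). \tag{17}
$$

For $t=0$, all $k$ segments have both ends in $V_0$. Let $c'$ count all the cycles they form, including doubled edges. Pairing one end at a time gives
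$$
\mathbb E[2^{c'}\mid\mathcal H_0]=w_k\triangleq\prod_{u=1}^k\frac{2u}{2u-1}\ge\sqrt{\pi k}.
$$
Under the law reweighted by $2^{c'}$, a given segment closes up by itself with probability $2w_{k-1}/((2k-1)w_k)=1/k$. If $\xi_0$ segments consist of a single column, Jensen's inequality under this law gives
$$
\mathbb E[2^{c_0}\mid\mathcal H_0]\ge w_k\,2^{-\xi_0/k}.
$$
By Lemma 2, $\mathbb E[\xi_0]/k\le2km/n=O(\varepsilon)$. The term with $t=0$ is thus at least $\frac12\log(\pi k)-O(\varepsilon)$. Adding (17) proves the lemma. ∎

## Appendix C: Proof of Lemma 5

We remove the row constraints one at a time, following the stable-polynomial proofs of permanent inequalities in [12], [18], [19]. The additional step is to bound the slack at each removal by the cycle probability in Proposition 3.

### A. Relaxing the row constraints

Let $S$ be a set of rows and $\mathbf X$ a positive matrix. Let $Z_S(\mathbf X)$ be the sum of $\prod_jX_{f(j),j}$ over all maps $f$ from columns to rows that use each row outside $S$ exactly once. If $\mathbf X^S$ is obtained by replacing every row in $S$ by the sum of these rows, then
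$$
Z_S(\mathbf X)=\operatorname{perm}(\mathbf X^S)/|S|!. \tag{18}
$$
Define
$$
\Phi(S)\triangleq\min_{\mathbf X>0}\Big(\log Z_S(\mathbf X)-\sum_{i,j}\gamma_{i,j}\log X_{i,j}\Big),\qquad
\psi_i\triangleq\sum_j(1-\gamma_{i,j})\log(1-\gamma_{i,j}).
$$

By total unimodularity, the convex hull of the incidence matrices of these maps consists of the non-negative matrices whose columns, and whose rows outside $S$, sum to $1$. The positive matrix $\boldsymbol\gamma$ lies in its relative interior, so the minimum is attained. At a minimizer, a map chosen in proportion to its weight has marginals $\boldsymbol\gamma$. By convexity in $\log\mathbf X$, we can and do choose a minimizer in which rows outside $S$ are equal whenever the corresponding rows of $\boldsymbol\gamma$ are equal.

At the two extremes, with $[n]$ the set of all rows,
$$
\log\operatorname{perm}(\mathbf A)\ge\Phi(\emptyset)+\sum\gamma_{i,j}\log a_{i,j},\qquad \Phi([n])=-\sum\gamma_{i,j}\log\gamma_{i,j}. \tag{19}
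$$

### B. The gain from one row

**Lemma 8.** Let $S\ne\emptyset$ and $i\notin S$, and let $\mathbf X$ be a minimizer for $S$. Let $\Gamma$ be the $\Pr_2$-probability, for the matrix $\mathbf X^S$, that $i$ lies on a proper cycle avoiding $S$. Put $y_j\triangleq\gamma_{i,j}/(1-\gamma_{i,j})$. Then
$$
\Phi(S)-\Phi(S\cup\{i\})-\psi_i\ge\frac{\Gamma}{2\big(1+\sqrt{\|\mathbf y\|_2^2+\Gamma}\big)^2}, \tag{20}
$$
and the right-hand side is increasing in $\Gamma$.

*Proof.* For a set $J$ of columns, let $p_J$ be the weight of the maps counted by $Z_{S\cup\{i\}}(\mathbf X)$ that satisfy $f^{-1}(i)=J$. Put $p(\mathbf x)\triangleq\sum_Jp_J\prod_{j\in J}x_j$ and $Z\triangleq Z_S(\mathbf X)$. Then $p_\emptyset>0$ and $p_{\{j\}}=\gamma_{i,j}Z$.

Consider
$$
\prod_j\Big(X_{i,j}x_j+x_0\sum_{u\in S}X_{u,j}+\sum_{u\notin S\cup\{i\}}X_{u,j}z_u\Big).
$$
Differentiating once in each $z_u$ and then setting all $z_u=0$ gives a homogenization of $p$. Thus (F4) applies.

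Choose $x_j\triangleq p_\emptyset/(Z(1-\gamma_{i,j}))$, so that $x_jp_{\{j\}}/p_\emptyset=y_j$, and write $p(t\mathbf x)=p_\emptyset\prod_\nu(1+t\tau_\nu)$. Multiplying row $i$ of $\mathbf X$ entrywise by $\mathbf x$ gives a candidate in the minimization for $S\cup\{i\}$. Therefore the left-hand side of (20) is at least
$$
\log\frac Z{p(\mathbf x)}+\sum_j\gamma_{i,j}\log x_j-\psi_i=\sum_j\log(1+y_j)-\sum_\nu\log(1+\tau_\nu). \tag{21}
$$

The vector $\boldsymbol\tau$ majorizes $\mathbf y$, after padding with zeros. Their sums agree, by comparing coefficients of $t$. Moreover, keep only the coordinates of $\mathbf x$ belonging to the $u$ largest $y_j$, and set the others to zero. At most $u$ of the resulting $\tau_\nu$ are nonzero, and their sum is the sum of those $y_j$. By (F4), restoring the other coordinates cannot decrease any $\tau_\nu$.

The function $v\mapsto-\log(1+v)-v^2/(2(1+\tau_1)^2)$ is convex on $[0,\tau_1]$. By majorization, (21) is at least
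$$
\frac{G}{2(1+\tau_1)^2},\qquad\text{where } G\triangleq\sum_\nu\tau_\nu^2-\sum_jy_j^2\ \text{ and }\ \tau_1^2\le\|\mathbf y\|_2^2+G.
$$
Dividing numerator and denominator by $\Gamma$ shows that the right-hand side of (20) is increasing. It remains to prove $G\ge\Gamma$. Comparing coefficients of $t^2$ gives
$$
G=\sum_{j\ne j'}\frac{p_{\{j\}}p_{\{j'\}}-p_\emptyset p_{\{j,j'\}}}{Z^2(1-\gamma_{i,j})(1-\gamma_{i,j'})}. \tag{22}
$$

We interpret the numerators by the path switching of Heilmann and Lieb [20]. Apart from the factors from row $i$, the quantity $p_J$ is the weight of the matchings of all rows outside $S\cup\{i\}$ into the columns outside $J$. An unmatched column $j''\notin J$ contributes the factor $\sum_{u\in S}X_{u,j''}$.

Take a pair of matchings counted by $p_\emptyset p_{\{j,j'\}}$, and exchange them along the possibly empty alternating path starting at $j$. This path cannot end at $j'$: its length is even, whereas only the first matching can cover $j$ or $j'$. The exchange is a weight-preserving bijection onto those pairs counted by $p_{\{j\}}p_{\{j'\}}$ in which $j$ and $j'$ are not joined by a path.

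The numerator in (22) is therefore the weight of the pairs in which they are joined. In exactly these pairs, the edges from $i$ to $j$ and $j'$ close a proper cycle avoiding $S$. The numerators are thus non-negative and sum to $Z^2\Gamma$, which gives $G\ge\Gamma$. ∎

### C. Summing the gains

Let $m$ be the number of types of $\boldsymbol\gamma$, and let $S_0$ consist of $k$ rows of a largest type. The minimizer $\mathbf X$ for $\emptyset$ has equal rows on $S_0$, so (18) gives $Z_{S_0}(\mathbf X)=(k^k/k!)Z_\emptyset(\mathbf X)$. For $i\in S_0$, we have $\gamma_{i,j}\le m/n$, and hence $\psi_i\le-1+\sum_j\gamma_{i,j}^2\le-1+m/n$. It follows that
$$
\Phi(\emptyset)-\Phi(S_0)-\sum_{i\in S_0}\psi_i\ge\log\frac{k!\,\mathrm e^k}{k^k}-\frac{km}n\ge\frac12\log(2\pi k)-O(\varepsilon).
$$

Starting from $S=S_0$, add rows one at a time. While $r=|S|\le n-n/\Lambda$, take the minimizer $\mathbf X$ for $S$. The matrix $\mathbf X^S$ has at most $m+1$ types, so it satisfies Assumption 1. Apply Proposition 3 with $\theta=2$, and add a row $i$ of the resulting set $V$.

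The $k$ rows of $V$ are equal in $\mathbf X$, so they have equal marginals. Thus $\gamma_{i,j}\le1/k$ and $\|\mathbf y\|_2^2\le4/k$. Substituting the lower bound (5), which is at most $1/k$, into (20) gives a gain of at least
$$
\frac{1-O(\varepsilon)}2\Big(\frac1r-\frac1n\Big).
$$

Add the remaining rows in any order. Their gains are non-negative by Lemma 8. Summing as in (17) gives
$$
\Phi(\emptyset)-\Phi([n])-\sum_i\psi_i\ge\frac12\log(2\pi k)+\frac12\log\frac n{\mathrm ek}-O(1/\Lambda).
$$
Together with (19), this proves Lemma 5. ∎
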